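# Certifying Kernel Machines: Margin Bounds without a Complexity Term

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of a kernel machine on a training sample includes a contribution from that sample itself, equal to its dual multiplier times its squared norm. Jaakkola and Haussler (1999) showed that the training error, recomputed without these contributions, bounds the risk on average over training sets. We prove that, once a positive margin is required, the same statistic bounds the risk of the machine actually trained. The bound holds with probability $1-\delta$ for every distribution, has leading constant one, and has remainder $\widetilde O(n^{-1/3}\log(1/\delta))$. It does not involve the dimension, the norm of the solution, or a stability parameter. Subtracting the contribution twice improves the rate to $n^{-1/2}$, which is optimal up to logarithms. The result covers hard-margin support vector machines, minimum-norm interpolation, and kernel ridge and logistic regression. In a model where uniform convergence provably fails and almost every sample is a support vector, the bound converges to the Bayes risk.

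## 1 Introduction

The dual multipliers of a support vector machine (SVM) give a cheap estimate of its risk. Write the classifier as $f=\sum_j\alpha_jy_jK(x_j,\cdot)$ and call $y_if(x_i)-\alpha_iK(x_i,x_i)$ the *corrected margin* of sample $i$. A sample with a positive corrected margin cannot be a leave-one-out error (Jaakkola & Haussler, 1999). This inequality and its relatives (Joachims, 2000; Vapnik & Chapelle, 2000; Zhang, 2003) control the expected risk. The classical deviation bounds for leave-one-out estimates also need a bounded VC dimension or a stable algorithm (Devroye & Wagner, 1979; Kearns & Ron, 1999; Bousquet & Elisseeff, 2002).

For the hard-margin SVM, the number of nonpositive corrected margins is at most the number of support vectors, and at most the squared radius–margin ratio. Both of these larger quantities now give sharp high-probability bounds: the first through compression (Bousquet et al., 2020; Hanneke & Kontorovich, 2021; Campi & Garatti, 2023), and the second through recent work of Hanneke & Kontorovich (2026). Neither accounts for generalization in high dimension, where all samples can be support vectors (Hsu et al., 2021) and uniform convergence can fail (Nagarajan & Kolter, 2019). The known risk bounds in that regime assume a model for the data (Cao et al., 2021; Chatterji & Long, 2021; Glasgow et al., 2023). To our knowledge, it has remained open whether the corrected margins themselves give a distribution-free, high-probability certificate.

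- **(C1)** We prove that the risk is at most the fraction of samples with a small corrected margin, plus a vanishing remainder that contains no complexity term.

Ordinary margin bounds, including the tight ones (Larsen & Schalburg, 2025), pay for the norm of the classifier. In our bound, each sample pays only for its own multiplier. A sample with an arbitrarily large multiplier costs $1/n$, however unstable it makes the solution.

- **(C2)** We obtain the rate $n^{-1/3}$ for the correction of Jaakkola and Haussler, and $n^{-1/2}$ for twice that correction, up to logarithms.

The doubled correction is the analogue, for machines without an offset, of the estimator of Joachims (2000). Both results need a positive margin threshold, whereas the bounds in expectation do not.

- **(C3)** We show that the threshold cannot be zero, that the correction cannot be reduced, and that the rate $n^{-1/2}$ cannot be improved.

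Finally, we evaluate the certificate in the linear model of Nagarajan & Kolter (2019), in the form studied by Glasgow et al. (2023), with label noise added.

- **(C4)** We show that the certificate converges to the Bayes risk in this model at every positive signal-to-noise ratio.

## 2 Regularized Kernel Learning

Let $\mathcal H$ be a separable real Hilbert space, and let $\mathcal D$ be a distribution over pairs $z=(x,y)$ with $x\in\mathcal H$ and $\|x\|\le1$. We identify inputs with their feature vectors, so that the kernel is $\langle x,x'\rangle$. Given $n$ independent samples from $\mathcal D$, the learner solves

$$
\min_{w\in\mathcal H}\ \Psi(w)+\sum_{i=1}^n\ell(\langle w,x_i\rangle,y_i). \tag{P}
$$

Here $\Psi$ is $1$-strongly convex and each $\ell(\cdot,y)$ is convex. Both may take the value $+\infty$. The regularization parameter is absorbed into $\ell$. An offset can be included as a constant feature, in which case it is regularized. The hard-margin SVM has $\Psi(w)=\|w\|^2/2$, with $\ell(s,y)=0$ if $ys\ge1$ and $\ell(s,y)=+\infty$ otherwise.

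Each label $y$ has a set $\mathcal A(y)\subseteq\mathbb R$ of acceptable scores, and the risk is

$$
R(w)=\mathbb P_{(x,y)\sim\mathcal D}\big(\langle w,x\rangle\notin\mathcal A(y)\big).
$$

In classification, $y\in\{-1,1\}$ and $\mathcal A(y)=\{s:ys>0\}$. In regression with tolerance $\tau$, $\mathcal A(y)=[y-\tau,y+\tau]$.

### 2.1 Corrected Scores

We call a sample *solvable* if there are $w\in\mathcal H$ and multipliers $\lambda\in\mathbb R^n$ such that, with $s_i=\langle w,x_i\rangle$,

$$
\sum_{i=1}^n\lambda_ix_i\in\partial\Psi(w),\qquad -\lambda_i\in\partial\ell(s_i,y_i)\quad\text{for all }i. \tag{1}
$$

In that case $w$ is the solution of (P). For the hard-margin SVM, solvable means separable. We fix any measurable rule that selects a pair $(w,\lambda)$ for each solvable sample, and we assume that the solvable samples and the set $\{(s,y):s\in\mathcal A(y)\}$ are measurable.

Fix a correction factor $a\in\{1,2\}$, a threshold $\gamma\in(0,1]$, and a cap $\Lambda\ge1$. Sample $i$ is *certified* if $|\lambda_i|\le\Lambda$ and $\mathcal A(y_i)$ contains every point at distance less than $\gamma$ from the segment joining

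$$
s_i\qquad\text{and}\qquad s_i-a\lambda_i\|x_i\|^2 .
$$

The *certificate* $\widehat R$ is the fraction of samples that are not certified. For classification with a nonincreasing loss of the margin, $\alpha_i=y_i\lambda_i$ is nonnegative and

$$
\widehat R=\frac1n\,\#\big\{i:\ y_is_i-a\alpha_i\|x_i\|^2<\gamma\ \text{ or }\ \alpha_i>\Lambda\big\}.
$$

The cap is not an assumption on the solution, since samples that exceed it are simply counted. Computing $\widehat R$ requires neither retraining nor held-out data.

## 3 Risk Certificates from Corrected Scores

The difficulty in comparing $R(w)$ with $\widehat R$ is that the correction treats the samples one at a time. It does not describe what happens when many samples are removed together, and it gives no control over the uncertified ones. In this section, we show that a local condition on the loss is enough to overcome both problems.

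### 3.1 Risk bound for (P)

Let $\psi(t)=\min\{|t|,t^2\}$. We require that a multiplier change in proportion to its size when the score moves.

**Assumption 1 (Relative curvature).** There is $c\in(0,1]$ such that

$$
(\lambda-\lambda')(s'-s)\ge c\,|\lambda|\,\psi(s'-s)
$$

whenever $s\in\mathcal A(y)$, $-\lambda\in\partial\ell(s,y)$, $|\lambda|\le\Lambda$, and $-\lambda'\in\partial\ell(s',y)$.

Assumption 1 places no condition on $\mathcal D$. It holds with $c=1$ for every constraint that confines the score to a closed interval, which includes the hard margin and exact interpolation. For any regularization strength, it holds with $c=1$ for the squared hinge loss, with $c=1/4$ for the logistic and exponential losses, and with $c=\min\{1,1/\tau\}$ for ridge regression. For the hinge loss $C[1-ys]_+$, it holds with $c=1$ when $C\ge2\Lambda$. These claims are checked in Appendix A.1.

Set $\varepsilon=c\gamma/(10\Lambda)$ and $L=\log(32n)$, and define

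$$
m=\Big(\frac{\varepsilon^5n}{48L}\Big)^{1/3}\ \text{ if }a=1,
\qquad
m=\Big(\frac{\varepsilon^3n}{6L}\Big)^{1/2}\ \text{ if }a=2. \tag{2}
$$

We first bound the moments of the risk up to order $2m$.

**Lemma 1 (Moments of the risk).** *Let Assumption 1 hold and let $m\ge1$. For every integer $0\le k\le2m$,*

$$
\mathbb E\left[\mathbf 1\{\text{solvable}\}\,\frac{(mR(w))^k}{k!}\Big(1-\frac mn\Big)^{n\widehat R}\right]\le2 .
$$

*Proof.* See Appendix A.2. ∎

The proof hides $k$ test errors among a few randomly chosen certified samples and shows that they can be identified. Moments of the SVM risk were previously reduced to counting sets of deleted errors by Hanneke & Kontorovich (2026). Counting through disjoint events on a random subset follows Bollobás (1965) and Clarkson & Shor (1989).

The new step is the identification. Curvature lets the rest of the sample absorb the directions that the chosen samples share. What remains of their feature vectors is nearly orthogonal, so their corrections add up. The decomposition resembles the split between large and small eigenvalues in Bartlett et al. (2020), but here it is computed from the multipliers and needs no model for the data.

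**Theorem 1 (Corrected-margin bound).** *Let Assumption 1 hold and let $m\ge1$. For every distribution $\mathcal D$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, either the sample is not solvable or*

$$
R(w)\le\widehat R+\frac{\log(13m/\delta)}{m}. \tag{3}
$$

*Proof.* See Appendix A.3. ∎

Up to logarithmic factors in $n$ and a factor $\log(e/\delta)$, the remainder in (3) is of order

$$
\Big(\frac{\Lambda}{c\gamma}\Big)^{5/3}n^{-1/3}\quad(a=1),
\qquad\qquad
\Big(\frac{\Lambda}{c\gamma}\Big)^{3/2}n^{-1/2}\quad(a=2).
$$

The threshold $\gamma$ is measured in units of the score and is not divided by $\|w\|$. For example, take the hard-margin SVM with a kernel satisfying $K(x,x)=1$, and set $a=c=\Lambda=1$. Theorem 1 then reads

$$
R(w)\le\frac{\#\{i:\alpha_i>1-\gamma\}}{n}+\widetilde O\!\left(\frac{\log(e/\delta)}{\gamma^{5/3}n^{1/3}}\right).
$$

Compression bounds count every positive multiplier, while this bound counts only those above $1-\gamma$. It also differs from the bound of Herbrich & Williamson (2002), which uses the dual coefficients to define a complexity term. It does not conflict with the impossibility result of Bartlett & Long (2021), which concerns bounds that see only the learned model. We have not optimized the constants in (2), and the remainder is small only for very large $n$.

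### 3.2 Sharpness of the certificate

We next examine whether the ingredients of Theorem 1 can be weakened. All three examples use the hard-margin SVM with $\Lambda=1$, with multipliers shared equally among identical samples.

**Proposition 1 (Lower bounds).** *For all large even $n$, each of the following holds for some distribution.*

1. *The correction cannot be reduced. If $\widehat R$ is defined with $a\in[0,1)$ and $0<\gamma\le1-a$, then $\widehat R=0$ and $R(w)\ge1-n^{-2}$ with probability at least $1-1/n$.*
2. *The rate $n^{-1/2}$ cannot be improved. For $a\in\{1,2\}$ and $\gamma=1/2$, we have $R(w)\ge\widehat R+1/(3\sqrt n)$ with probability at least $0.15$.*
3. *The threshold cannot be zero. With probability at least $1/(2\sqrt n)$, all corrected margins $y_is_i-\alpha_i\|x_i\|^2$ are positive and $R(w)\ge1-n^{-2}$.*

*Proof.* See Appendix B.1. ∎

Part 3 shows that the original statistic of Jaakkola and Haussler admits no bound of the form (3), so the positive threshold is essential. Part 2 shows that the rate for $a=2$ is optimal in $n$ up to logarithms. For $a=1$, the best exponent lies between $1/3$ and $1/2$, and we do not determine it.

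## 4 Benign Overfitting

We now evaluate the certificate in a high-dimensional model. Fix $\theta>0$ and $\nu\in[0,1/2)$, and let $\mu^2=\theta/n$. Let $e_0$ be a unit vector. Independently draw a uniform sign $y^\circ$, a sign $\sigma$ equal to $-1$ with probability $\nu$, and a uniform unit vector $\xi$ in a $d$-dimensional space orthogonal to $e_0$. Set

$$
x=\frac{y^\circ\mu e_0+\xi}{\sqrt{1+\mu^2}},\qquad y=\sigma y^\circ .
$$

The Bayes risk is $\nu$. When $\nu=0$ and $\theta<1$, Glasgow et al. (2023) show that even one-sided uniform convergence bounds are vacuous for the hard-margin SVM.

**Proposition 2 (Certifying the Bayes risk).** *Let $n\to\infty$ and $d/n\to\infty$. Train the hard-margin SVM and take $a=c=\Lambda=1$ and $\gamma=1/\log n$. With probability tending to one the sample is solvable. Moreover, in probability,*

$$
\widehat R\to\nu,\qquad \frac{\#\{i:\alpha_i>0\}}n\to1,\qquad \frac{\|w\|^2}{n}\to1-\frac{\theta(1-2\nu)^2}{1+\theta}.
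$$

*In particular, the right-hand side of (3) with $\delta=1/n$ converges in probability to $\nu$.*

*Proof.* See Appendix B.2. ∎

**The certificate is tight where the classical quantities are not.** The fraction of support vectors tends to one. The squared radius–margin ratio divided by $n$ has a limit of at least $1/(1+\theta)$, even without label noise. In contrast, (3) certifies the Bayes risk for a classifier that fits every noisy label. The model is used only to compute the value of the certificate, which is valid whether or not the model holds.

**The exact correction matters.** When $\nu=0$, the proof shows that almost all multipliers approach $1/(1+\theta)$. The doubled correction therefore certifies almost no samples when $\theta<1$. The case $a=1$ of Theorem 1 is what reaches the regime where uniform convergence fails.

## Appendix

The appendix has two parts:

- **Upper Bounds (Appendix A):** verification of Assumption 1, and proofs of Lemma 1 and Theorem 1.
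- **Examples (Appendix B):** proofs of Propositions 1 and 2.

## A Upper Bounds

### A.1 Verification of Assumption 1

**Interval constraints.** If $\ell(\cdot,y)$ is the convex indicator of a closed interval, the subgradient inequalities give $\lambda(s'-s)\ge0$ and $\lambda'(s'-s)\le0$. Hence $(\lambda-\lambda')(s'-s)\ge|\lambda||s'-s|$.

**Ridge regression.** For $\ell=\frac C2(y-s)^2$, the left side of the assumption equals $C(s'-s)^2$. Also, $|\lambda|=C|y-s|\le C\tau$ when $s\in\mathcal A(y)$.

**Margin losses.** Write $b=ys>0$, $b+t=ys'$, $\alpha=y\lambda$, and $\alpha'=y\lambda'$. We need $(\alpha-\alpha')t\ge c\alpha\psi(t)$. Convexity gives this when $\alpha=0$, so suppose $\alpha>0$.

- For the squared hinge loss, $\alpha=C(1-b)\le C$. The left side equals $Ct^2$ if $b+t\le1$, and $\alpha t$ otherwise.
- For the hinge loss, $0<\alpha\le\Lambda\le C/2$ forces $b=1$. The left side equals $\alpha t$ if $t>0$, and $(C-\alpha)|t|\ge\alpha|t|$ if $t<0$.
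- For the logistic and exponential losses, $\alpha$ equals $C/(1+e^b)$ and $Ce^{-b}$, respectively. In both cases $-\log\alpha$ has slope at least $1/2$ on $[0,\infty)$ and at least $1/4$ on $[-1,\infty)$. This gives $|\alpha-\alpha'|\ge\alpha|t|/4$ for $|t|\le1$. Monotonicity then gives $|\alpha-\alpha'|\ge\alpha/4$ for $|t|>1$.

### A.2 Proof of Lemma 1

The case $k=0$ is trivial, so fix $1\le k\le2m$. Set $N=n+k$ and $p=m/n$, and define

$$
\kappa_1=\frac{\varepsilon}{\Lambda L},\qquad
\kappa_2=\begin{cases}\varepsilon^2\kappa_1/(8m)&\text{if }a=1,\\ \kappa_1&\text{if }a=2.\end{cases}
$$

Then $\kappa_2\le\kappa_1\le\varepsilon\le c/10$. In both cases, definition (2) says that $m^2=\varepsilon^2\Lambda\kappa_2n/6$. Therefore

$$
\frac{m^2}{\kappa n}\le\frac{\varepsilon^2\Lambda}{6}\qquad\text{for }\kappa\in\{\kappa_1,\kappa_2\}. \tag{4}
$$

In particular, $m^2/n\le\varepsilon^3/6\le1/6000$. Since $m\ge1$, this implies $p\le1/2$ and $N\le2n$.

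**Admissible sets.** Draw $z_1,\dots,z_N$ independently from $\mathcal D$. Independently of them, form $B\subseteq[N]$ by including each index independently with probability $p$.

Let $I\subseteq[N]$ have size $k$, and write $S=[N]\setminus I$ and $G=B\setminus I$. If the sample indexed by $S$ is solvable, let $(w,\lambda)$ be its selected pair. For $i\in S$, put $\omega_i=|\lambda_i|$ if $i$ is certified in that sample, and $\omega_i=0$ otherwise. Thus $0\le\omega_i\le\Lambda$. Define

$$
M_\kappa=\mathrm{Id}+\kappa\sum_{l\in S}\omega_l\,x_l\otimes x_l,\qquad r_i^\kappa=M_\kappa^{-1}x_i .
$$

We call $I$ *admissible* if the following three conditions hold.

1. $I\subseteq B$, the sample indexed by $S$ is solvable, and $\langle w,x_j\rangle\notin\mathcal A(y_j)$ for every $j\in I$.
2. Every index in $G$ is certified.
3. Inequalities (5) and (6) below hold for $\kappa\in\{\kappa_1,\kappa_2\}$. If $a=1$, inequality (7) holds as well.

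$$
\sum_{i\in G}\ \sum_{j\in B\setminus\{i\}}\omega_i\langle r_i^\kappa,x_j\rangle^2\le\varepsilon^2\Lambda, \tag{5}
$$

$$
\kappa\,\max_{l\in S}\sum_{i\in G}\omega_i|\langle r_i^\kappa,x_l\rangle|\le\varepsilon, \tag{6}
$$

$$
\kappa_2\sum_{i\in G}\ \sum_{l\in[N]}\omega_i\langle r_i^{\kappa_1},x_l\rangle^2\le\frac{\varepsilon^2}{2}. \tag{7}
$$

We will bound from below the probability that a given set is admissible, and then show that at most one set is.

**Probability of admissibility.** Fix $I$. Condition on all $N$ samples and on conditions 1 and 2. The weights $\omega_i$ and vectors $r_i^\kappa$ are then fixed, and $G$ contains each certified index independently with probability $p$.

Since $(t-1)/t^2\le1/4$ for $t\ge1$, every $x$ with $\|x\|\le1$ satisfies

$$
\sum_{i\in S}\omega_i\langle r_i^\kappa,x\rangle^2
=\frac1\kappa\big\langle x,M_\kappa^{-1}(M_\kappa-\mathrm{Id})M_\kappa^{-1}x\big\rangle\le\frac1{4\kappa}. \tag{8}
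$$

By (8) and (4), the left side of (5) has expectation at most

$$
\frac{p^2n+pk}{4\kappa}\le\frac{3m^2}{4\kappa n}\le\frac{\varepsilon^2\Lambda}{8}.
$$

By Markov's inequality, (5) fails with probability at most $1/8$ for each $\kappa$.

For (6), fix $l$ and let $Y=\sum_{i\in G}\omega_i|\langle r_i^\kappa,x_l\rangle|$. This is a sum of independent terms in $[0,\Lambda]$. By Cauchy–Schwarz, (8) and (4),

$$
\mathbb EY\le p\sqrt{\frac{n\Lambda}{4\kappa}}\le\frac{\varepsilon\Lambda}{\sqrt{24}}\le\frac\Lambda{10}.
$$

Hence $\mathbb Ee^{Y/\Lambda}\le e^{(e-1)/10}\le2$, and $\mathbb P(Y>\Lambda L)\le2e^{-L}=1/(16n)$. Since $\kappa\Lambda L\le\varepsilon$, a union bound over $l$ shows that (6) fails with probability at most $1/16$ for each $\kappa$.

When $a=1$, (8) bounds the expectation of the left side of (7) by

$$
\frac{\kappa_2\,pN}{4\kappa_1}\le\frac{\kappa_2m}{2\kappa_1}=\frac{\varepsilon^2}{16}.
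$$

So (7) fails with probability at most $1/8$. The failure probabilities add up to at most $1/2$.

Given only a solvable sample indexed by $S$, conditions 1 and 2 have probability $(pR(w))^k(1-p)^{n\widehat R}$. That sample has law $\mathcal D^n$ for every $I$. Therefore

$$
\mathbb P(I\text{ is admissible})\ge\frac12\,\mathbb E\Big[\mathbf 1\{\text{solvable}\}\,(pR(w))^k(1-p)^{n\widehat R}\Big]. \tag{9}
$$

**Uniqueness.** Fix the $N$ samples and the set $B$, and suppose that $I\ne I'$ are both admissible. We use primes for the objects associated with $I'$. Put $\Delta=w-w'$ and $t_l=\langle\Delta,x_l\rangle$.

*1) The exchanged samples.* An index $i\in S\setminus S'=I'\setminus I$ belongs to $G$, so it is certified in $S$. It also belongs to $I'$, so its score $s_i-t_i$ under $w'$ is not acceptable. This score is therefore at distance at least $\gamma$ from the segment joining $s_i$ and $s_i-a\lambda_i\|x_i\|^2$. In particular, $|t_i|\ge\gamma$. Since $I'\setminus I$ is nonempty, $\Delta\ne0$.

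Define

$$
E=\{i\in S\setminus S':\lambda_it_i>0\},\qquad E'=\{j\in S'\setminus S:\lambda'_jt_j<0\}.
$$

For $i\in E$, the score moves in the direction of the correction, so $|t_i|\ge a\omega_i\|x_i\|^2+\gamma$. Set

$$
v=\sum_{i\in E}\lambda_ix_i,\qquad W=\sum_{i\in E}\omega_i|t_i|,\qquad \Omega=\sum_{i\in E}\omega_i,\qquad D=\sum_{i\in E}\omega_i^2\|x_i\|^2,
$$

and define $v',W',\Omega',D'$ in the same way from $E'$, $\lambda'$ and $\omega'$. Then $W=\langle v,\Delta\rangle$ and $W'=-\langle v',\Delta\rangle$. Also, $D\le\Lambda\Omega$ and $D'\le\Lambda\Omega'$. Applying the bound on $|t_i|$ to both sides gives

$$
W+W'\ge a(D+D')+\gamma(\Omega+\Omega'). \tag{10}
$$

*2) Comparing the optimality conditions.* By (1) and strong convexity of $\Psi$,

$$
\|\Delta\|^2\le\sum_{l\in S}\lambda_lt_l-\sum_{l\in S'}\lambda'_lt_l .
$$

For $l\in S\cap S'$, we have

$$
(\lambda_l-\lambda'_l)t_l\le-c\max\{\omega_l,\omega'_l\}\psi(t_l).
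$$

This follows from Assumption 1 if either weight is positive, and from convexity otherwise. For $l\in S\setminus S'$ outside $E$, we have $\lambda_lt_l=-\omega_l|t_l|\le-\omega_l\psi(t_l)$. The symmetric bound holds for $-\lambda'_lt_l$ when $l\in S'\setminus S$ lies outside $E'$. Writing

$$
\Phi=\sum_{l\in S\setminus E}\omega_l\psi(t_l),\qquad \Phi'=\sum_{l\in S'\setminus E'}\omega'_l\psi(t_l),
$$

we obtain

$$
\|\Delta\|^2+\frac c2(\Phi+\Phi')\le W+W'. \tag{11}
$$

*3) Absorbing the shared directions.* We use $\kappa_1$ for the first sample and $\kappa_2$ for the second. Let

$$
u=M_{\kappa_1}^{-1}v,\qquad u'=(M'_{\kappa_2})^{-1}v',\qquad \rho_l=\langle u,x_l\rangle,\qquad\rho'_l=\langle u',x_l\rangle .
$$

By definition of $M_{\kappa_1}$,

$$
v=u+\kappa_1\sum_{l\in S}\omega_l\rho_lx_l,\qquad
Q:=\langle v,u\rangle=\|u\|^2+\kappa_1\sum_{l\in S}\omega_l\rho_l^2 . \tag{12}
$$

The same identities hold for $v'$ and $Q':=\langle v',u'\rangle$, with $\kappa_2$ in place of $\kappa_1$.

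Taking the inner product of the first identity with $\Delta$ gives

$$
W=\langle u,\Delta\rangle+\kappa_1\sum_{l\in S}\omega_l\rho_lt_l .
$$

Since $E\subseteq G$, (6) implies $\kappa_1|\rho_l|\le\varepsilon$ for all $l\in S$. The terms with $l\in E$ therefore sum to at most $\varepsilon W$. For the other terms we use

$$
\kappa_1|\rho_lt_l|\le\varepsilon\psi(t_l)+\frac{\kappa_1}{2}\rho_l^2 .
$$

When $|t_l|\ge1$, this follows from $\kappa_1|\rho_l|\le\varepsilon$. When $|t_l|<1$, it follows from $2|\rho_lt_l|\le\rho_l^2+t_l^2$ and $\kappa_1\le\varepsilon$. Using (12), and arguing in the same way for $I'$, we get

$$
\begin{aligned}
(1-\varepsilon)W&\le\langle u,\Delta\rangle+\tfrac12(Q-\|u\|^2)+\varepsilon\Phi,\\
(1-\varepsilon)W'&\le-\langle u',\Delta\rangle+\tfrac12(Q'-\|u'\|^2)+\varepsilon\Phi'.
\end{aligned}
$$

Add these inequalities and use $2\langle u-u',\Delta\rangle\le\|u-u'\|^2+\|\Delta\|^2$. Since $2\varepsilon\le c/2$, (11) gives

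$$
(1-2\varepsilon)(W+W')\le Q+Q'-2\langle u,u'\rangle. \tag{13}
$$

*4) Interactions within each sample.* We have $Q=\sum_{i,j\in E}\lambda_i\lambda_j\langle r_i^{\kappa_1},x_j\rangle$. Because $M_{\kappa_1}\succeq\mathrm{Id}$, the diagonal terms sum to at most $D$. By Cauchy–Schwarz and (5), the remaining terms sum to at most

$$
\Big(\sum_{i,j\in E}\omega_i\omega_j^2\Big)^{1/2}(\varepsilon^2\Lambda)^{1/2}\le\varepsilon\Lambda\Omega .
$$

The same argument applies to $Q'$, so

$$
Q\le D+\varepsilon\Lambda\Omega,\qquad Q'\le D'+\varepsilon\Lambda\Omega'\le2\Lambda\Omega'. \tag{14}
$$

*5) Interaction between the two samples.* If $a=2$, it suffices to note that

$$
-2\langle u,u'\rangle\le\|u\|^2+\|u'\|^2\le Q+Q'.
$$

If $a=1$, we use the gap between $\kappa_2$ and $\kappa_1$. The primed version of (12) gives

$$
\langle u,u'\rangle=\langle u,v'\rangle-\kappa_2\sum_{l\in S'}\omega'_l\rho'_l\rho_l .
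$$

Since $E\subseteq G$ and $E'\subseteq I=B\setminus G$, Cauchy–Schwarz and (5) bound the first term by

$$
|\langle u,v'\rangle|\le\sum_{i\in E}\sum_{j\in E'}\omega_i\omega'_j|\langle r_i^{\kappa_1},x_j\rangle|\le\varepsilon\Lambda\sqrt{\Omega\Omega'} .
$$

For the second term, Cauchy–Schwarz gives $\rho_l^2\le\Omega\sum_{i\in G}\omega_i\langle r_i^{\kappa_1},x_l\rangle^2$. Hence (7) implies $\kappa_2\sum_{l\in[N]}\rho_l^2\le\varepsilon^2\Omega/2$. Together with $\omega'_l\le\Lambda$, (12) and (14), this yields

$$
\Big|\kappa_2\sum_{l\in S'}\omega'_l\rho'_l\rho_l\Big|
\le\sqrt{Q'}\,\Big(\kappa_2\Lambda\sum_{l\in[N]}\rho_l^2\Big)^{1/2}
\le\varepsilon\Lambda\sqrt{\Omega\Omega'} .
$$

Thus $|\langle u,u'\rangle|\le\varepsilon\Lambda(\Omega+\Omega')$ when $a=1$.

*6) The contradiction.* For both values of $a$, combining (13), (14) and step 5 gives

$$
(1-2\varepsilon)(W+W')\le a(D+D')+3\varepsilon\Lambda(\Omega+\Omega').
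$$

Substituting (10) and using $D+D'\le\Lambda(\Omega+\Omega')$, we find

$$
(1-2\varepsilon)\gamma\,(\Omega+\Omega')\le(2a+3)\varepsilon\Lambda\,(\Omega+\Omega').
$$

The coefficient on the left is at least $0.8\gamma$, and the one on the right is at most $0.7\gamma$. Hence $\Omega=\Omega'=0$, and so $W=W'=0$. By (11), $\Delta=0$, which contradicts step 1. At most one set is therefore admissible.

**Counting.** The events in (9) are disjoint as $I$ ranges over the subsets of $[N]$ of size $k$. There are $\binom{n+k}{k}\ge n^k/k!$ such subsets. Summing (9) over them and using $np=m$ proves the lemma. ∎

### A.3 Proof of Theorem 1

By Markov's inequality, a Poisson variable with mean $mR(w)\le m$ exceeds $2m$ with probability at most $1/2$. Therefore

$$
\sum_{k=0}^{\lfloor2m\rfloor}\frac{(mR(w))^k}{k!}\ge\frac12e^{mR(w)} .
$$

This sum has at most $3m$ terms, so Lemma 1 gives

$$
\mathbb E\Big[\mathbf 1\{\text{solvable}\}\,e^{mR(w)}(1-p)^{n\widehat R}\Big]\le12m,
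$$

where $p=m/n$. For $p\le1/2$, we have $\log(1-p)\ge-p-p^2$. Since $m^2/n\le1/6000$,

$$
(1-p)^{n\widehat R}\ge e^{-m\widehat R-m^2/n}\ge\frac{12}{13}e^{-m\widehat R}.
$$

It follows that

$$
\mathbb E\Big[\mathbf 1\{\text{solvable}\}\,e^{m(R(w)-\widehat R)}\Big]\le13m .
$$

Markov's inequality now gives (3). ∎

## B Examples

### B.1 Proof of Proposition 1

In all three examples $y=1$, $d=2n^3$, and $e_0,\dots,e_d$ are orthonormal. Among at most $n$ uniform draws from $[d]$, a repetition occurs with probability at most $n^2/(2d)=1/(4n)$.

**Correction.** Let $x$ be uniform on $\{e_1,\dots,e_d\}$. When there is no repetition, $w$ is the sum of the observed vectors and all multipliers equal one. Each sample has $s_i-a\alpha_i\|x_i\|^2=1-a\ge\gamma$, so $\widehat R=0$. Every unobserved vector has score zero, so $R(w)=1-n/d\ge1-n^{-2}$.

**Rate.** Let $x=e_0$ with probability $1/2$, and otherwise let $x$ be uniform on $\{e_1,\dots,e_d\}$. Let $J$ count the samples different from $e_0$. Suppose that these samples are distinct and that $J/n\le1/2-1/(2\sqrt n)$. By the central limit theorem, this event has probability at least $0.15$ for large $n$.

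On this event, the $J$ samples have multiplier one and are not certified. The copies of $e_0$ have multiplier $1/(n-J)\le1/4$ and are certified. Thus $\widehat R=J/n$, while $R(w)\ge1/2-n^{-2}$. The difference is at least $1/(3\sqrt n)$ for large $n$.

**Threshold.** Choose signs $b_1,\dots,b_d$ with zero sum, and put $b=\sum_{j=1}^db_je_j$. Let $x$ be uniform on the vectors $q_j=e_j-b_jb/d$, which satisfy $\|q_j\|^2=1-1/d$. The sampled indices are distinct and their signs sum to zero with probability at least

$$
2^{-n}\binom n{n/2}-\frac1{4n}\ge\frac1{\sqrt{2n}}-\frac1{4n}\ge\frac1{2\sqrt n}.
$$

On this event, the sum $w$ of the observed $q_j$ equals the sum of the corresponding $e_j$. Its score is one on each observed vector and zero on every other $q_j$. Hence $w$ satisfies (1) with all multipliers equal to one. These multipliers are unique, because the Gram matrix of the sample has smallest eigenvalue $1-n/d>0$. Every corrected margin equals $1/d>0$, and $R(w)=1-n/d\ge1-n^{-2}$. ∎

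### B.2 Proof of Proposition 2

**The Gram matrix.** Write $\sigma=(\sigma_1,\dots,\sigma_n)^\top$ for the label flips. The vectors $y_ix_i$ have Gram matrix

$$
\Gamma=\frac{\Xi+\mu^2\sigma\sigma^\top}{1+\mu^2},
$$

where $\Xi$ is the Gram matrix of $n$ independent uniform unit vectors in $\mathbb R^d$. For $d\ge n$, such a matrix satisfies $\|\Xi-\mathrm{Id}\|=O_{\mathbb P}(\sqrt{n/d})$ in operator norm (Vershynin, 2012, Theorem 5.58).

Let $\Gamma_0=\mathrm{Id}+\mu^2\sigma\sigma^\top$, whose norm is $1+\theta$. Then $\|\Gamma-\Gamma_0\|\to0$ in probability. With probability tending to one, $\Gamma\succeq\mathrm{Id}/2$, and in particular the sample is separable. We work on this event.

**The multipliers.** The vector $\alpha$ maximizes $\mathbf 1^\top\alpha-\frac12\alpha^\top\Gamma\alpha$ over $\alpha\ge0$. Define

$$
\beta_n=\frac{\theta}{1+\theta}\cdot\frac1n\sum_{i=1}^n\sigma_i,\qquad \alpha^0=\mathbf 1-\beta_n\sigma .
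$$

The entries of $\alpha^0$ lie in $(0,2)$, and $\Gamma_0\alpha^0=\mathbf 1$. Optimality of $\alpha$ gives $\langle\mathbf 1-\Gamma\alpha,\alpha^0-\alpha\rangle\le0$. Consequently,

$$
\tfrac12\|\alpha^0-\alpha\|^2\le\langle\Gamma(\alpha^0-\alpha),\alpha^0-\alpha\rangle\le\langle(\Gamma-\Gamma_0)\alpha^0,\alpha^0-\alpha\rangle,
$$

and so $\|\alpha-\alpha^0\|=o_{\mathbb P}(\sqrt n)$.

By the law of large numbers, $\beta_n\to\beta:=\theta(1-2\nu)/(1+\theta)\in(0,1)$. Hence all but $o_{\mathbb P}(n)$ indices satisfy

$$
|\alpha_i-(1-\beta\sigma_i)|\le\tfrac12\min\{\beta,1-\beta\}.
$$

**The limits.** Every such index has $\alpha_i>0$, so the fraction of support vectors tends to one. Its margin is one and $\|x_i\|=1$, so its corrected margin is $1-\alpha_i$. If $\sigma_i=1$, this is at least $\beta/2$, and the index is certified as soon as $1/\log n\le\beta/2$. If $\sigma_i=-1$, the corrected margin is negative. Thus $\widehat R\to\nu$.

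Complementary slackness gives $\|w\|^2=\sum_i\alpha_i$, so $\|w\|^2/n\to1-\beta(1-2\nu)$, which is the stated limit. Finally, $m$ is of order $n^{1/3}/\log^2n$, so the remainder in (3) with $\delta=1/n$ tends to zero. ∎
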